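\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
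\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\df}{\,\mathrm{d}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cv}{conv}
\DeclareMathOperator{\cen}{cen}
\DeclareMathOperator{\sgn}{sgn}

\title{Accuracy Thresholds for Deterministic\\ Goldstein Stationarity in Normed Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Euclidean space, a deterministic algorithm can find a $(\delta,\epsilon)$-Goldstein stationary point of an $L$-Lipschitz function with a dimension-free number of queries when $\epsilon>L/\sqrt2$. We ask how this constant depends on the norm, and whether some norm makes it smaller. No norm does: for every fixed $\epsilon<L/\sqrt2$, we prove a lower bound that is exponential in $d$ and holds uniformly over all norms on $\RR^d$. For an arbitrary family of norms, we identify the exact threshold for dimension-free complexity in terms of the caps of the unit balls. For the $\ell_p$ norms, the threshold is an explicit constant $\theta_p$, below which the complexity is exponential in the dimension. The Schatten $p$-norms have the same threshold and the same dichotomy. The constant $\theta_p$ equals $1/\sqrt2$ only for $p=2$, and equals $1$ only for $p\in\{1,\infty\}$.
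\end{abstract}

{\small
\noindent\textbf{Key words.} Goldstein stationarity, deterministic oracle complexity, normed spaces, Steiner symmetrization, Schatten norms

\smallskip
\noindent\textbf{MSC codes.} 90C60, 90C56, 52A40, 46B07\par}

\section{Introduction}

A point is $(\delta,\epsilon)$-Goldstein stationary for a Lipschitz function if some average of subgradients taken within distance $\delta$ of it has norm at most $\epsilon$ \cite{Goldstein}. In Euclidean space, randomized algorithms reach such a point with a number of oracle calls that does not depend on the dimension $d$ \cite{Zhang,Davis}. For deterministic algorithms, Ding and Yuan \cite{DY} found two regimes. If $L$ is the Lipschitz bound, exponentially many calls are needed when $\epsilon<L/3$, whereas a dimension-free number suffices when $\epsilon>L/\sqrt2$.

Their second result rests on a fact of Euclidean geometry. If a step against a subgradient $\bg$ fails to decrease the objective, then some nearby subgradient $\bh$ makes an angle of at least $\pi/2$ with $\bg$. The midpoint of $\bg$ and $\bh$ therefore has length at most $L/\sqrt2$. The problem itself, however, makes sense in any norm, with subgradients measured in the dual norm. In convex optimization the choice of norm can decide whether a dimension-free bound exists \cite{NY,GN}. It is thus natural to ask what replaces $1/\sqrt2$ in other geometries, and whether a well-chosen norm permits a deterministic algorithm to reach a finer accuracy.

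A first calculation suggests that it might. In the dual of $\ell_p$, the midpoint of two coordinate vectors has norm $2^{-1/p}$, which is less than $1/\sqrt2$ when $p<2$. We show that this calculation is misleading. The Euclidean constant is the smallest possible, and every $\ell_p$ norm with $p\ne2$ has a strictly larger one.

\subsection{Contributions}

Fix $L$, a bound $\Delta$ on the initial gap, and a radius $\delta<\Delta/L$. Theorem~\ref{thm:universal} shows that, for \emph{every} norm on $\RR^d$ and every $\epsilon<L/\sqrt2$, a deterministic algorithm with a local oracle needs at least
\[
\frac1{5d}\left(\frac{L^2}{\epsilon^2}-1\right)^{(d-1)/4}
\]
calls. The range of $\epsilon$ cannot be extended past $L/\sqrt2$, because of the Euclidean algorithm in \cite{DY}. A reduction to the Euclidean case by Dvoretzky's theorem would in general retain only about $\log d$ dimensions. Our proof instead applies Steiner symmetrization to the whole unit ball.

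Above $L/\sqrt2$, the answer depends on the norm. Theorem~\ref{thm:threshold} determines, for any family of normed spaces, the value of $\epsilon/L$ that separates bounded from unbounded query complexity. It is the infimum of those $t$ for which every cap of the unit ball at height $t$ lies within distance $t$ of a subspace of bounded dimension.

Theorem~\ref{thm:lp} evaluates this threshold for the $\ell_p$ norms and for the Schatten $p$-norms on matrices. The two families have the same threshold $\theta_p$, given by a maximization in one variable. Above it, searching along a single line per iteration gives a dimension-free bound. Below it, the complexity is exponential in the dimension, which for $n\times n$ matrices means $\exp(\Theta(n^2))$. For the $\ell_1$, $\ell_\infty$, nuclear, and spectral norms, the exponential regime contains every $\epsilon<L$. General families need not have this dichotomy: Appendix~\ref{app:intermediate} gives norms with intermediate growth rates.

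\subsection{Related work}

\paragraph{Deterministic lower bounds.}
Jordan et al.\ \cite{Jordan} and Tian and So \cite{TianSo} ruled out dimension-free deterministic algorithms at small accuracy parameters. The closest results to ours are the exponential bounds of Ding and Yuan \cite{DY} and Kornowski \cite{Kornowski}. They are of order $((L-\epsilon)/(2\epsilon))^{(d-2)/2}$ for $\epsilon<L/3$ and $(L/(32\epsilon))^{d/2}$ for $\epsilon<L/32$, respectively, and both concern the Euclidean norm. We use their resisting oracle, together with their idea of hiding a direction that is poorly aligned with all pairwise differences of queries. The interpolant in Lemma~\ref{lem:interpolation} is Kornowski's, written for a general norm. Constrained problems are treated in \cite{DY2}.

\paragraph{Algorithms.}
Our upper bound combines the two methods of \cite{DY}. One of them scans a fixed net of directions, and the other tries one direction determined by the subgradient. Here the subgradient determines which net is scanned. Kong and Lewis \cite{KL} obtain dimension-free deterministic bounds by restricting the nonconvexity of the objective, whereas we keep the full Lipschitz class and vary the norm. For randomized Euclidean rates and matching lower bounds, see \cite{CMO,Kornowski2}.

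\paragraph{Convex geometry.}
The symmetrization step in Lemma~\ref{lem:cap} is the standard one for centroid bodies \cite{LYZ,CG,PP}. We apply it to the set of centroids of large subsets of a body. This set is the Ulam floating body, which Huang, Slomka, and Werner \cite{HSW} compare with the floating body defined by caps. In a similar spirit to Theorem~\ref{thm:universal}, Arias-de-Reyna, Ball, and Villa \cite{ABV} show that two random points of any high-dimensional unit ball are rarely much closer than $\sqrt2$. The formula for $\theta_p$ resembles Franchetti's formula \cite{Franchetti} for the norm of the centering operator on $L_p$, where two-valued functions are also extremal. The upper bound for Schatten norms uses Hein\"avaara's embedding theorem \cite{Heinavaara}.

\paragraph{Organization.}
Section~\ref{sec:model} sets up the model and states the theorems. Section~\ref{sec:geometry} introduces a covering number and estimates it from below. Sections~\ref{sec:lower} and~\ref{sec:upper} bound the query complexity from below and above by this number, and Section~\ref{sec:discussion} discusses what remains open. The appendices evaluate $\theta_p$ and give the examples of intermediate growth.

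\section{Problem formulation and complexity bounds}
\label{sec:model}

\subsection{Notation and preliminaries}

Let $X=(\RR^d,\norm{\cdot})$ be a normed space with closed unit ball $\BB$. The dual norm is $\norm{\bg}_*=\max_{\bu\in\BB}\ip{\bg}{\bu}$, and its unit ball is $\BB_*$. Distances, unit vectors, and Lipschitz constants refer to the norm of $X$ unless stated otherwise. We write $S_p^n$ for the real $n\times n$ matrices, normed by the $\ell_p$ norm of their singular values. The exponent conjugate to $p$ is $p'$.

For a Lipschitz function $f$, the Clarke subdifferential $\partial f(\bx)$ consists of the vectors $\ba$ such that, for all $\bw$,
\[
\ip{\ba}{\bw}\le f^\circ(\bx;\bw):=\limsup_{\by\to\bx,\ \lambda\downarrow0}\frac{f(\by+\lambda\bw)-f(\by)}{\lambda}.
\]
It does not depend on the norm. The point $\bx$ is \emph{$(\delta,\epsilon)$-Goldstein stationary} if
\[
\partial_\delta f(\bx):=\cv\bigcup_{\norm{\by-\bx}\le\delta}\partial f(\by)
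\]
contains a vector of dual norm at most $\epsilon$.

If $f$ is $L$-Lipschitz, then $\partial_\delta f(\bx)$ is a nonempty compact convex subset of $L\BB_*$; this follows from \cite[Propositions~2.1.2 and~2.1.5]{Clarke}. Separating this set from $\epsilon\BB_*$ shows that $\bx$ is \emph{not} stationary if and only if
\begin{equation}
\text{some }\bu\in\BB\text{ satisfies }\ip{\ba}{\bu}>\epsilon\text{ for all }\ba\in\partial_\delta f(\bx).
\label{eq:witness}
\end{equation}
For a unit vector $\bw$, Lebourg's mean value theorem \cite[Theorem~2.3.7]{Clarke} gives
\begin{equation}
f(\bx)-f(\bx-\delta\bw)=\delta\ip{\ba}{\bw}\quad\text{for some }\ba\in\partial_\delta f(\bx).
\label{eq:lebourg}
\end{equation}

\subsection{Objectives, oracles, and query counts}

Throughout, $L,\Delta>0$ and $0<\delta<\Delta/L$ are fixed. An objective $f:X\to\RR$ is \emph{admissible} if it is $L$-Lipschitz and $f(\mathbf0)-\inf f\le\Delta$.

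We use the local oracle of \cite{TianSo,DY}. A query at $\bq$ reveals the germ of $f$ at $\bq$, that is, $f$ up to agreement on some neighborhood of $\bq$. A deterministic algorithm knows $X,L,\Delta,\delta,\epsilon$ and makes its first query at $\mathbf0$. Each later query, the decision to stop, and the output are functions of the previous responses. The output may be a point that was never queried. Only oracle calls are counted, and operations involving only the norm are free.

Let $\cT(X,\epsilon)$ be the least $T$ such that some deterministic algorithm returns a $(\delta,\epsilon)$-Goldstein stationary point of every admissible objective within $T$ calls. For $\epsilon\ge L$, every point is stationary and $\cT(X,\epsilon)=1$. Our algorithm needs only the value and one arbitrary Clarke subgradient at each query, and our hard instances are affine near the queries. All results therefore hold for this first-order oracle as well.

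\subsection{Main theorems}

\begin{theorem}[A lower bound for every norm]
\label{thm:universal}
Let $X$ be a normed space of dimension $d\ge2$, and let $0<\epsilon<L/\sqrt2$. Then
\[
\cT(X,\epsilon)\ge\frac1{5d}\left(\frac{L^2}{\epsilon^2}-1\right)^{(d-1)/4}.
\]
\end{theorem}

For an integer $N\ge1$ and a nonempty family $\cX$ of finite-dimensional normed spaces, define
\begin{equation}
\vartheta_N(X)=\sup_{\bg\in\BB_*}\ \inf_{\dim E\le N}\ \sup_{\bu\in\BB}\ \min\{\ip{\bg}{\bu},\dist(\bu,E)\},
\qquad
\theta(\cX)=\inf_{N\ge1}\ \sup_{X\in\cX}\vartheta_N(X).
\label{eq:theta}
\end{equation}
Here $E$ ranges over linear subspaces of $X$.

\begin{theorem}[The threshold of a family of norms]
\label{thm:threshold}
The quantity $\sup_{X\in\cX}\cT(X,\epsilon)$ is finite if $\epsilon>\theta(\cX)L$ and infinite if $0<\epsilon<\theta(\cX)L$.
\end{theorem}

\begin{corollary}[Extremality of the Euclidean norm]
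\label{cor:euclid}
If the dimensions of the spaces in $\cX$ are unbounded, then $\theta(\cX)\ge1/\sqrt2$. Equality holds for the family of Euclidean spaces.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:universal}, the complexity is unbounded on $\cX$ for every $\epsilon<L/\sqrt2$. Theorem~\ref{thm:threshold} then gives the inequality. In a Euclidean space, take $E=\RR\bg$ and use $\ip{\bg}{\bu}^2+\dist(\bu,E)^2\le1$.
\end{proof}

For $1\le p\le\infty$, put
\begin{equation}
\theta_p=\sup_{\norm{\xi}_p\le1}\ \min\Bigl\{\EE\xi,\ \min_{c\in\RR}\norm{\xi-c}_p\Bigr\},
\label{eq:thetap}
\end{equation}
where $\xi$ is a real random variable with finitely many values and $\norm{\cdot}_p$ is the $L_p$ norm. For $p<\infty$, approximation shows that allowing all $\xi\in L_p$ gives the same supremum.

\begin{theorem}[The $\ell_p$ and Schatten norms]
\label{thm:lp}
Let $1\le p\le\infty$.
\begin{enumerate}[(i)]
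\item If $0<\epsilon<\theta_pL$ is fixed, then, as $n\to\infty$,
\[
\cT(\ell_p^n,\epsilon)=\exp(\Theta(n)),\qquad \cT(S_p^n,\epsilon)=\exp(\Theta(n^2)).
\]
\item If $\epsilon>\theta_pL$, then for every $n$ both complexities are at most
\[
3+\frac{4\Delta}{\delta(\epsilon-\theta_pL)}.
\]
\item We have $\theta_2=1/\sqrt2$, $\theta_1=\theta_\infty=1$, and $1/\sqrt2<\theta_p<1$ for all other $p$. For $1<p<\infty$, with $m_s=(s^{1-p'}+(1-s)^{1-p'})^{1/p'}$,
\begin{equation}
\theta_p=\sup_{0<s<1}\Bigl(s\,|1+(1-s)m_s|^p+(1-s)\,|1-sm_s|^p\Bigr)^{-1/p}.
\label{eq:formula}
\end{equation}
\end{enumerate}
\end{theorem}

Numerically, \eqref{eq:formula} gives $\theta_{4/3}\approx0.85$ and $\theta_4\approx0.89$.

\section{Covering caps by cylinders}
\label{sec:geometry}

\subsection{Overview of the argument}

Let $t=\epsilon/L\in(0,1)$. Suppose that the oracle returns the subgradient $L\bg$ at a nonstationary point. The vector $\bu$ in \eqref{eq:witness} must then lie in the \emph{cap}
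\[
C(\bg,t)=\{\bu\in\BB:\ip{\bg}{\bu}>t\}.
\]
An algorithm does not need to find $\bu$ itself. A line $\RR\bw$ already contains a descent direction if $\bu$ lies in the \emph{cylinder}
\[
Z(\bw,t)=\RR\bw+t\BB=\{\bu:\dist(\bu,\RR\bw)\le t\}.
\]
Let $\cN(X,t)$ be the least integer $M$ such that every cap $C(\bg,t)$ with $\bg\in\BB_*$ can be covered by $M$ cylinders of radius $t$. Sections~\ref{sec:lower} and~\ref{sec:upper} show that the query complexity is at least $\cN(X,t)^{1/2}$, and at most a dimension-free multiple of $\cN(X,s)$ for any fixed $s<t$. This section supplies the lower estimates for $\cN$.

We record three elementary facts. First, the axes of a cover can be taken to be unit vectors, and for a unit vector $\bw$,
\begin{equation}
\bu\in\BB\cap Z(\bw,t)\quad\Longrightarrow\quad\norm{\bu-\lambda\bw}\le t\ \text{ for some }|\lambda|\le2.
\label{eq:lambda}
\end{equation}
Second, by volume comparison, a ball of radius $R$ in an $N$-dimensional normed space has an $\eta$-net with at most $(1+2R/\eta)^N$ points. Hence
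\begin{equation}
\cN(X,t)\le(1+2/t)^d.
\label{eq:trivial}
\end{equation}
Third, if a linear map $P:X\to Y$ takes the unit ball onto the unit ball, then
\begin{equation}
\cN(X,t)\ge\cN(Y,t).
\label{eq:quotient}
\end{equation}
Indeed, $P$ maps $C(P^\top\bg,t)$ onto $C(\bg,t)$ and $Z(\bw,t)$ onto $Z(P\bw,t)$.

\subsection{A large cap in every normed space}

Let $\kappa_d(t)$ be the fraction of the volume of the Euclidean unit ball that lies in $\{x_1>t\}$. A general unit ball can have much smaller caps at height $t$. The next lemma shows that at least one of its caps is nearly as large.

\begin{lemma}[Comparison with the Euclidean cap]
\label{lem:cap}
For every $d$-dimensional normed space and every $0<t<1$, there is $\bg\in\BB_*$ such that
\[
\vol C(\bg,t)\ge e^{-1}\kappa_d(t)\vol\BB.
\]
\end{lemma}

\begin{proof}
Write $\kappa=\kappa_d(t)$, and let $\cen A$ denote the centroid of a set $A$. For an origin-symmetric convex body $K$ with associated norm $\norm{\cdot}_K$, set
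\[
\rho(K)=\sup\{\norm{\cen A}_K:\ A\subseteq K\text{ measurable},\ \vol A\ge\kappa\vol K\}.
\]
We first show that $\rho(\BB)>t$.

\medskip\noindent\emph{Symmetrization does not increase $\rho$.}
Choose orthogonal coordinates $(\by,r)\in\RR^{d-1}\times\RR$, and write
\[
K=\{(\by,r):\by\in Q,\ |r-m(\by)|\le l(\by)\},\qquad
K'=\{(\by,r):\by\in Q,\ |r|\le l(\by)\}.
\]
The Steiner symmetral $K'$ is an origin-symmetric convex body with the same volume as $K$. Let $A\subseteq K'$ have volume at least $\kappa\vol K$ and centroid $(\bar\by,\bar r)$. The two maps
\[
(\by,r)\mapsto(\by,m(\by)\pm r)
\]
preserve volume and send $A$ into $K$. The images have centroids $(\bar\by,\bar m\pm\bar r)$, where $\bar m$ is the mean of $m(\by)$ over $A$. Both centroids belong to $\rho(K)K$. The chord of $\rho(K)K$ over $\bar\by$ therefore has length at least $2|\bar r|$, which means that $(\bar\by,\bar r)\in\rho(K)K'$. Thus $\rho(K')\le\rho(K)$.

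\medskip\noindent\emph{Passage to the ball.}
Since $\rho$ is invariant under dilation, assume that $\BB$ has the volume of the Euclidean unit ball $D$. There is a sequence of bodies $K_j$, each obtained from $\BB$ by finitely many Steiner symmetrizations, that converges to $D$ in the Hausdorff metric \cite[Section~10.3]{Schneider}. Choose $r_j$ so that $A_j=K_j\cap\{x_1\ge r_j\}$ has volume $\kappa\vol K_j$. Then $r_j\to t$, and $\cen A_j$ tends to the centroid of $D\cap\{x_1\ge t\}$, whose Euclidean norm exceeds $t$. The norms $\norm{\cdot}_{K_j}$ converge to the Euclidean norm uniformly on bounded sets. Hence $\rho(\BB)\ge\rho(K_j)>t$ for large $j$.

\medskip\noindent\emph{From a centroid to a cap.}
We now have a set $A\subseteq\BB$ with $\vol A\ge\kappa\vol\BB$ and a vector $\bg\in\BB_*$ with $\ip{\bg}{\cen A}>t$. Let $A'=\BB\cap\{\ip{\bg}{\cdot}\ge r\}$ have the same volume as $A$. Among subsets of $\BB$ with this volume, $A'$ maximizes the mean of $\ip{\bg}{\cdot}$, so $\ip{\bg}{\cen A'}>t$. By Gr\"unbaum's inequality \cite{Grunbaum}, a closed half-space containing the centroid of a convex body contains at least the fraction $1/e$ of its volume. Apply this to $A'$ and the half-space $\{\ip{\bg}{\cdot}\ge\ip{\bg}{\cen A'}\}$. Their intersection lies in $C(\bg,t)$.
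\end{proof}

\begin{proposition}[Covering estimate for an arbitrary norm]
\label{prop:cover-universal}
If $\dim X=d\ge2$ and $0<t<1/\sqrt2$, then
\[
\cN(X,t)\ge\frac1{25d^2}\,(t^{-2}-1)^{(d-1)/2}.
\]
\end{proposition}

\begin{proof}
Fix a unit vector $\bw$, and let $Q$ be the orthogonal projection of $\BB$ onto $\bw^\perp$. For $\by\in Q$, let $l(\by)$ be the Euclidean length of the chord of $\BB$ over $\by$. This function is even, concave, and nonnegative, so
\[
(1-\norm{\by}_Q)\,l(\mathbf0)\le l(\by)\le l(\mathbf0).
\]
Integrating the first inequality gives $\vol\BB\ge l(\mathbf0)\vol_{d-1}(Q)/d$. Since $Z(\bw,t)$ projects onto $tQ$, the second gives
\begin{equation}
\vol(\BB\cap Z(\bw,t))\le l(\mathbf0)\,t^{d-1}\vol_{d-1}(Q)\le d\,t^{d-1}\vol\BB.
\label{eq:cylinder}
\end{equation}
Let $\omega_d$ be the volume of the Euclidean unit ball in $\RR^d$. Since $\omega_d\le2\omega_{d-1}$,
\[
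\kappa_d(t)=\frac{\omega_{d-1}}{\omega_d}\int_t^1(1-r^2)^{(d-1)/2}\df r
\ge\frac12\int_t^1r(1-r^2)^{(d-1)/2}\df r
=\frac{(1-t^2)^{(d+1)/2}}{2(d+1)}.
\]
By \eqref{eq:cylinder}, the number of cylinders needed to cover the cap in Lemma~\ref{lem:cap} is at least
\[
\frac{\kappa_d(t)}{e\,d\,t^{d-1}}\ge\frac{1-t^2}{2e\,d(d+1)}\,(t^{-2}-1)^{(d-1)/2}.
\]
Finally, $1-t^2\ge1/2$ and $4e\,d(d+1)\le25d^2$.
\end{proof}

\subsection{Caps of the \texorpdfstring{$\ell_p$}{lp} and Schatten balls}

To reach $\theta_p$, we replace volume by a probability measure carried by rearrangements of one nearly extremal vector. For matrices we use concentration on the rotation group \cite[Chapter~5]{Meckes}: there is an absolute constant $c_0>0$ such that, if $O$ is Haar distributed on $SO(n)$, $n\ge3$, and $\Phi$ is $\Lambda$-Lipschitz in the Frobenius norm $\norm{\cdot}_F$, then
\begin{equation}
\PP\bigl(|\Phi(O)-\EE\Phi(O)|\ge\eta\bigr)\le2\exp(-c_0n\eta^2/\Lambda^2)\qquad(\eta>0).
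\label{eq:concentration}
\end{equation}

\begin{proposition}[Covering estimates below $\theta_p$]
\label{prop:cover-lp}
Let $1\le p\le\infty$ and $0<t<\theta_p$. There is $c>0$ such that, for all sufficiently large $n$,
\[
\cN(\ell_p^n,t)\ge e^{cn},\qquad\cN(S_p^n,t)\ge e^{cn^2}.
\]
\end{proposition}

\begin{proof}
Choose $\xi$ in \eqref{eq:thetap} for which both terms of the minimum exceed $t$. After a small change of its probabilities and a rescaling, we may assume that $\xi$ is defined on $k$ equally likely points. The Hahn--Banach theorem gives a variable $\zeta$ on the same points, and a number $\eta>0$, with
\[
\norm{\zeta}_{p'}\le1,\qquad\EE\zeta=0,\qquad\EE\zeta\xi=\min_c\norm{\xi-c}_p=t+3\eta.
\]
Let $A$ bound $|\xi|$ and $|\zeta|$. Deleting coordinates, or rows and columns, maps a unit ball onto a unit ball. By \eqref{eq:quotient}, it is therefore enough to treat $n=km$ for large integers $m$.

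Identify vectors with diagonal matrices. Multiply the norm by $n^{-1/p}$, which does not change $\cN$, and use the pairing $\ip{\ba}{\bx}=n^{-1}\operatorname{tr}(\ba^\top\bx)$. The dual norm is then $n^{-1/p'}$ times the usual $p'$-norm. In particular, the identity matrix $\bg=I$ belongs to $\BB_*$.

\medskip\noindent\emph{A random point of the cap.}
In the vector case, form $\bu$ and $\bh$ from $m$ blocks. The $j$th blocks are obtained by applying one uniformly random cyclic shift to both $\xi$ and $\zeta$, independently for each $j$. In the matrix case, form two diagonal matrices from $m$ copies of $\xi$ and of $\zeta$, and conjugate both by the same Haar distributed $O\in SO(n)$. In either case $\EE\bh=\mathbf0$, the operator norms of $\bu$ and $\bh$ are at most $A$, and
\[
\bu\in C(\bg,t),\qquad\norm{\bh}_*\le1,\qquad\ip{\bh}{\bu}=t+3\eta.
\]
It suffices to show that each fixed cylinder $Z(\bw,t)$, $\norm{\bw}=1$, contains $\bu$ with exponentially small probability.

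\medskip\noindent\emph{Truncation of the axis.}
Set $R=(2A/\eta)^p$ if $p<\infty$, and $R=1$ if $p=\infty$. The singular values of $\bw$ have mean at most one, so at most $n/R$ of them exceed $R$. Let $P$ and $Q$ be the orthogonal projections that remove the corresponding left and right singular vectors. In the vector case, these are coordinate projections. Then $\bw'=P\bw Q$ is nonrandom and has operator norm at most $R$. In the identity
\[
\bu-P\bu Q=(I-P)\bu+P\bu(I-Q),
\]
each term on the right has rank at most $n/R$ and operator norm at most $A$. For $p<\infty$, this gives $\norm{\bu-P\bu Q}\le2AR^{-1/p}=\eta$. For $p=\infty$, we have $P=Q=I$, and the same bound is trivial.

Suppose that $\bu\in Z(\bw,t)$, and take $\lambda$ from \eqref{eq:lambda}. Then
\[
\norm{\bu-\lambda\bw'}\le\norm{\bu-P\bu Q}+\norm{P(\bu-\lambda\bw)Q}\le\eta+t.
\]
Pairing with $\bh$ gives $\lambda\ip{\bh}{\bw'}\ge2\eta$. Since $|\lambda|\le2$,
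\begin{equation}
\PP(\bu\in Z(\bw,t))\le\PP(|\ip{\bh}{\bw'}|\ge\eta).
\label{eq:event}
\end{equation}

\medskip\noindent\emph{Concentration.}
In the vector case, $\ip{\bh}{\bw'}$ is the average of $m$ independent centered variables bounded by $AR$. Hoeffding's inequality bounds \eqref{eq:event} by $2\exp(-m\eta^2/(2A^2R^2))$.

In the matrix case, $O\mapsto\bh$ is $2A$-Lipschitz in the Frobenius norm, and $\norm{\bw'}_F\le R\sqrt n$. Thus $\ip{\bh}{\bw'}$ is a centered function of $O$ with Lipschitz constant at most $2AR/\sqrt n$. Inequality \eqref{eq:concentration} bounds \eqref{eq:event} by $2\exp(-c_0n^2\eta^2/(4A^2R^2))$.

The numbers $k,A,R,\eta$ depend only on $p$ and $t$. A union bound over the cylinders of a cover completes the proof.
\end{proof}

\section{Deterministic lower bounds}
\label{sec:lower}

\subsection{Interpolation in a normed space}

The function below is the one used in \cite[Lemma~4.3]{Kornowski}. The Euclidean angle condition of that paper becomes a condition on distances to lines.

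\begin{lemma}[Prescribed affine pieces]
\label{lem:interpolation}
Let $S\subset X$ be finite and nonempty, $\bg\in\BB_*$, and $\bu\in C(\bg,t)$. Suppose that $\bu\notin Z(\bq-\bq',t)$ for all distinct $\bq,\bq'\in S$. Then there is a $1$-Lipschitz function $F:X\to\RR$ such that:
\begin{enumerate}[(i)]
\item $F(\bx)=\ip{\bg}{\bx-\bq}$ near each $\bq\in S$;
\item $\ip{\ba}{\bu}>t$ for all $\bx\in X$ and $\ba\in\partial F(\bx)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $s>t$ smaller than $\ip{\bg}{\bu}$ and smaller than all the distances $\dist(\bu,\RR(\bq-\bq'))$ for distinct $\bq,\bq'\in S$. Define
\[
G=\{\ba\in\BB_*:\ip{\ba}{\bu}\ge s\},\qquad\sigma(\bw)=\max_{\ba\in G}\ip{\ba}{\bw}.
\]
Then $\bg\in G$, and $\sigma$ is sublinear and $1$-Lipschitz.

We claim that $\sigma(\bw)>0$ for each difference $\bw=\bq-\bq'$ of distinct points of $S$. By the Hahn--Banach theorem, some $\bh\in\BB_*$ satisfies $\ip{\bh}{\bw}=0$ and $\ip{\bh}{\bu}=\dist(\bu,\RR\bw)>s$. Take $\ba\in\BB_*$ with $\ip{\ba}{\bw}>0$. For small $\tau>0$, the vector $(1-\tau)\bh+\tau\ba$ lies in $G$ and pairs positively with $\bw$. This proves the claim.

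Choose $r>0$ with $4r\le\sigma(\bq-\bq')$ for all such pairs, and set
\[
F(\bx)=\min_{\bq\in S,\ \norm{\bz}\le r}\{\ip{\bg}{\bz}+\sigma(\bx-\bq-\bz)\}.
\]
Sublinearity gives $F(\bx+\bw)\le F(\bx)+\sigma(\bw)$ for all $\bx,\bw$. Hence $F$ is $1$-Lipschitz and $F^\circ(\bx;-\bu)\le\sigma(-\bu)\le-s$, which proves (ii).

For (i), let $\bx=\bq+\by$ with $\norm{\by}\le r$. Since $\bg\in G$, the terms indexed by $\bq$ satisfy
\[
\ip{\bg}{\bz}+\sigma(\by-\bz)\ge\ip{\bg}{\by},
\]
with equality at $\bz=\by$. A term indexed by $\bq'\ne\bq$ is at least $\sigma(\bq-\bq')-3r\ge r\ge\ip{\bg}{\by}$.
\end{proof}

\subsection{The resisting oracle}

\begin{proposition}[From covers to queries]
\label{prop:lower}
For $0<t<1$, we have $\cT(X,tL)\ge\cN(X,t)^{1/2}$.
\end{proposition}

\begin{proof}
Let $T\ge1$ be an integer with $T^2<\cN(X,t)$, and fix a deterministic algorithm. Choose $\bg\in\BB_*$ such that $C(\bg,t)$ cannot be covered by $T^2$ cylinders of radius $t$. Answer each of the first $T$ queries $\bq$ with the germ of $\bx\mapsto L\ip{\bg}{\bx-\bq}$. Let $S$ consist of the answered queries, together with the output if the algorithm stops within $T$ calls. Then $\mathbf0\in S$ and $|S|\le T+1$.

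The set $S$ has at most $T(T+1)/2\le T^2$ unordered pairs. Some $\bu\in C(\bg,t)$ therefore avoids all the cylinders $Z(\bq-\bq',t)$ determined by these pairs. Take $F$ from Lemma~\ref{lem:interpolation}, and put
\[
f=\max\{LF,-\Delta\}.
\]
This objective is admissible, because $f(\mathbf0)=0$. For $\bq\in S$ we have $F(\bq)=0$, so $f=LF$ on the open ball of radius $\Delta/L>\delta$ about $\bq$. By part (i) of the lemma, every answer given above is the germ of $f$ at the query. By part (ii) and \eqref{eq:witness}, no point of $S$ is $(\delta,tL)$-Goldstein stationary.

By induction on the calls, the algorithm has the same history when it is run on $f$. It thus either fails to stop within $T$ calls or returns a nonstationary point. Hence $\cT(X,tL)>T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Combine Propositions~\ref{prop:cover-universal} and~\ref{prop:lower} with $t=\epsilon/L$.
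\end{proof}

\section{Deterministic upper bounds}
\label{sec:upper}

\subsection{Descent along the axes of a cover}

Let $0<s<\epsilon/L<1$. For each $\bg\in\BB_*$, fix an ordered list $W(\bg)$ of at most $\cN(X,s)$ unit vectors whose cylinders of radius $s$ cover $C(\bg,s)$. These lists do not depend on the objective.

\begin{algorithm}[H]
\caption{Descent along covering axes}
\label{alg:cover}
\begin{algorithmic}[1]
\STATE Set $\bx=\mathbf0$. Query $f(\bx)$ and a subgradient $\ba_{\bx}\in\partial f(\bx)$.
\LOOP
\STATE Query the value and a subgradient at $\bx\pm\delta\bw$ for every $\bw\in W(\ba_{\bx}/L)$.
\IF{some trial point $\by$ has $f(\by)<f(\bx)-\delta(\epsilon-sL)/2$}
\STATE Replace $\bx$ by the first such $\by$, keeping its value and subgradient.
\ELSE
\STATE Return $\bx$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Query bound for Algorithm~\ref{alg:cover}]
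\label{prop:upper}
For $0<s<\epsilon/L<1$,
\[
\cT(X,\epsilon)\le1+2\,\cN(X,s)\left(1+\frac{2\Delta}{\delta(\epsilon-sL)}\right).
\]
\end{proposition}

\begin{proof}
Suppose that the current point $\bx$ is not stationary, and take $\bu$ from \eqref{eq:witness}. Since $\ba_{\bx}\in\partial_\delta f(\bx)$, we have $\bu\in C(\ba_{\bx}/L,s)$. By \eqref{eq:lambda}, there are $\bw\in\pm W(\ba_{\bx}/L)$ and $0\le\lambda\le2$ with $\norm{\bu-\lambda\bw}\le s$. Every $\ba\in\partial_\delta f(\bx)$ then satisfies
\[
\lambda\ip{\ba}{\bw}\ge\ip{\ba}{\bu}-sL>\epsilon-sL>0,
\]
and hence $\ip{\ba}{\bw}>(\epsilon-sL)/2$. By \eqref{eq:lebourg}, the trial point $\bx-\delta\bw$ passes the test. The algorithm can therefore return only a stationary point.

The initial gap allows at most $2\Delta/(\delta(\epsilon-sL))$ moves. There is one more scan than there are moves, and each scan uses at most $2\cN(X,s)$ calls.
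\end{proof}

\subsection{The threshold of a family}

\begin{lemma}[Cylinders and subspaces]
\label{lem:width}
Let $0<r<s<1$ and $N\ge1$.
\begin{enumerate}[(i)]
\item If $\cN(X,s)\le N$, then $\vartheta_N(X)\le s$.
\item If $\vartheta_N(X)<r$, then $\cN(X,s)\le(1+4/(s-r))^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\bg\in\BB_*$. For (i), let $E$ be spanned by the axes of a cover of $C(\bg,s)$ by $N$ cylinders. Each $\bu\in\BB$ satisfies $\ip{\bg}{\bu}\le s$ or $\dist(\bu,E)\le s$.

For (ii), choose $E$ for which the inner supremum in \eqref{eq:theta} is less than $r$. Each point of $C(\bg,s)$ is then within distance $r$ of $E\cap2\BB$. The latter set has an $(s-r)$-net with at most $(1+4/(s-r))^N$ points. The cylinders of radius $s$ with these points as axes cover the cap.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Since $\theta(\cX)\le1$ and $\cT(X,\epsilon)=1$ for $\epsilon\ge L$, we may assume that $t=\epsilon/L<1$. If $t>\theta(\cX)$, choose $\theta(\cX)<r<s<t$ and then $N$ with $\sup_{X\in\cX}\vartheta_N(X)<r$. Lemma~\ref{lem:width}(ii) and Proposition~\ref{prop:upper} bound $\cT(X,\epsilon)$ uniformly on $\cX$.

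Conversely, suppose that an integer $T$ bounds $\cT(X,\epsilon)$ on $\cX$. Proposition~\ref{prop:lower} gives $\cN(X,t)\le T^2$, and Lemma~\ref{lem:width}(i) gives $\vartheta_{T^2}(X)\le t$, for every $X\in\cX$. Hence $\theta(\cX)\le t$.
\end{proof}

\subsection{One line for the \texorpdfstring{$\ell_p$}{lp} and Schatten norms}

For these norms, the line of steepest descent is the only one needed. Whether its cylinder contains a given point of the cap is a question about a plane. We can therefore use the following theorem of Hein\"avaara \cite{Heinavaara}: for $1\le p<\infty$, the real span of two Hermitian matrices, with the Schatten $p$-norm, is isometric to a subspace of some $L_p(\mu)$. The same then holds for every plane in $S_p^n$, because
\[
\bx\mapsto2^{-1/p}\begin{pmatrix}0&\bx\\\bx^\top&0\end{pmatrix}
\]
is an isometry into the symmetric matrices.

\begin{lemma}[A single cylinder]
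\label{lem:single}
Let $1<p<\infty$, and let $X$ be $\ell_p^n$ or $S_p^n$. Let $\bg\in\BB_*$, and let $\bv$ be a unit vector with $\ip{\bg}{\bv}=\norm{\bg}_*$. Then $C(\bg,\theta_p)\subseteq Z(\bv,\theta_p)$.
\end{lemma}

\begin{proof}
The cap is empty if $\bg=\mathbf0$, and otherwise it can only grow when $\bg$ is normalized. Assume therefore that $\norm{\bg}_*=1$. It suffices to prove
\begin{equation}
\min\{\ip{\bg}{\bu},\dist(\bu,\RR\bv)\}\le\theta_p\qquad(\bu\in\BB).
\label{eq:plane}
\end{equation}
Embed the span of $\bu$ and $\bv$ isometrically in $L_p(\mu)$, with images $u$ and $v$. We have $\norm{v+\lambda u}_p\ge1+\lambda\ip{\bg}{\bu}$ for all real $\lambda$, with equality at zero. Differentiating at zero gives
\[
\ip{\bg}{\bu}=\int|v|^{p-1}\sgn(v)\,u\df\mu.
\]
For $\tau>0$, let $v_\tau$ be the normalization of $v+\tau u\mathbf1_{\{v=0\}}$ in $L_p(\mu)$. Then $u$ vanishes wherever $v_\tau$ does. Under the probability measure $|v_\tau|^p\df\mu$, the variable $\xi=u/v_\tau$ satisfies
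\[
\EE\xi=\int|v_\tau|^{p-1}\sgn(v_\tau)\,u\df\mu,\qquad
\EE|\xi-c|^p=\int|u-cv_\tau|^p\df\mu\quad(c\in\RR).
\]
In particular, $\EE|\xi|^p\le1$. By \eqref{eq:thetap}, $\min\{\EE\xi,\dist(u,\RR v_\tau)\}\le\theta_p$. As $\tau\downarrow0$, the second term tends to $\dist(\bu,\RR\bv)$. The first tends to $\ip{\bg}{\bu}$, since the set $\{v=0\}$ contributes $O(\tau^{p-1})$. This proves \eqref{eq:plane}.
\end{proof}

The axis is explicit. If $\bg=U\Sigma V^\top\ne\mathbf0$ is a singular value decomposition, then $\bv$ is the normalization of $U\Sigma^{p'-1}V^\top$.

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Part (iii) is proved in Appendix~\ref{app:constant}. The lower bounds in (i) follow from Propositions~\ref{prop:cover-lp} and~\ref{prop:lower}. The upper bounds in (i) follow from \eqref{eq:trivial} and Proposition~\ref{prop:upper} with $s=\epsilon/(2L)$.

Part (ii) is trivial for $\epsilon\ge L$. Otherwise $\theta_p<1$, so $1<p<\infty$ by (iii). Lemma~\ref{lem:single} gives $\cN(X,\theta_p)\le1$, and Proposition~\ref{prop:upper} with $s=\theta_p$ gives the stated bound.
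\end{proof}

\section{Conclusions and discussion}
\label{sec:discussion}

Changing the norm cannot remove the exponential cost of determinism at any fixed $\epsilon<L/\sqrt2$. At coarser accuracy the norm matters, and \eqref{eq:theta} locates the point at which dimension-free algorithms appear. For $\ell_p$ and Schatten norms, no deterministic algorithm has a lower threshold than steepest descent with a fixed step length and a sufficient-decrease test.

\subsection{Sharpness of the estimates}

For fixed $t<1/\sqrt2$, Proposition~\ref{prop:cover-universal} is sharp up to a polynomial factor in $d$. In Euclidean space, the cap of a unit vector $\bg$ lies in the ball of radius $\sqrt{1-t^2}$ about $t\bg$. Rogers \cite{Rogers} showed that, for $d\ge9$, a Euclidean ball of radius $R>1$ can be covered by $O(d^{5/2}R^d)$ unit balls. Hence
\[
\cN(\ell_2^d,t)=O\bigl(d^{5/2}(t^{-2}-1)^{d/2}\bigr).
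\]
The Euclidean norm thus minimizes the exponential growth rate of $\cN$, as well as the threshold.

Propositions~\ref{prop:lower} and~\ref{prop:upper} differ by a square. They suffice to locate thresholds, but they do not give the exact exponential base of the query complexity for a given family of norms. We also make no claim at the critical value $\epsilon=\theta(\cX)L$ when $\theta(\cX)<1$.

\subsection{Other families of norms}

The Euclidean spaces are not the only family with threshold $1/\sqrt2$, as Appendix~\ref{app:intermediate} shows. It would be interesting to describe all such families. A second question is whether every permutation- and sign-invariant norm on sequences has the same threshold as the matrix norm it induces on singular values. Our proof for $\ell_p$ relies on an embedding theorem specific to that case.

\appendix

\section{Evaluation of the constant \texorpdfstring{$\theta_p$}{theta p}}
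\label{app:constant}

The two propositions below prove Theorem~\ref{thm:lp}(iii).

\begin{proposition}[Elementary bounds]
\label{prop:elementary}
For $1\le p\le\infty$,
\[
\max\{2^{-1/p},2^{-1/p'}\}\le\theta_p\le1.
\]
Moreover, $\theta_2=1/\sqrt2$, and $\theta_p<1$ for $1<p<\infty$.
\end{proposition}

\begin{proof}
The upper bound follows from $\EE\xi\le\norm{\xi}_p$. If $\xi$ equals $0$ or $2^{1/p}$ with equal probabilities, then $\norm{\xi}_p=1$ and both terms in \eqref{eq:thetap} equal $2^{-1/p'}$.

Next let $a=2^{-1/p}$ and $0<\tau<1$. Let $\xi$ equal $a$ with probability $1-\tau$, and $\pm a\tau^{-1/p}$ with probability $\tau/2$ each. Then $\norm{\xi}_p\le1$ and $\EE\xi=(1-\tau)a$. The two symmetric values alone give $\norm{\xi-c}_p\ge a$ for every $c$. Letting $\tau\downarrow0$ shows that $\theta_p\ge2^{-1/p}$.

For $p=2$, the squares of the two terms in \eqref{eq:thetap} sum to $\EE\xi^2$, so $\theta_2\le1/\sqrt2$. Finally, if $\theta_p=1$, there are $\xi_j$ in the unit ball of $L_p[0,1]$ with
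\[
\norm{\xi_j+1}_p\ge1+\EE\xi_j\to2,\qquad\liminf_j\norm{\xi_j-1}_p\ge1.
\]
For $1<p<\infty$, this contradicts the uniform convexity of $L_p$ \cite{Clarkson}.
\end{proof}

\begin{proposition}[Two values suffice]
Formula \eqref{eq:formula} holds for $1<p<\infty$.
\end{proposition}

\begin{proof}
For a compactly supported probability measure $\mu$ on $\RR$, put $D(\mu)=\min_c\int|x-c|^p\df\mu$. By homogeneity and Proposition~\ref{prop:elementary},
\begin{equation}
V:=\theta_p^{-p}=\inf\left\{\int|x|^p\df\mu:\ \int x\df\mu\ge1,\ D(\mu)\ge1\right\}>1.
\label{eq:program}
\end{equation}

Consider a measure with two atoms $x_1>x_2$ of masses $s$ and $1-s$. Its centered functions are the multiples of $(1/s,-1/(1-s))$, and this function has $L_{p'}$ norm $m_s$. Duality gives $D(\mu)^{1/p}=(x_1-x_2)/m_s$. Thus both constraints hold with equality exactly when
\[
x_1=1+(1-s)m_s,\qquad x_2=1-sm_s.
\]
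It remains to show that such measures approach the infimum in \eqref{eq:program}. For $p=2$, each of them has second moment $2=V$. Assume from now on that $p\ne2$.

\medskip\noindent\emph{Multipliers.}
Let $V_R$ be the infimum over measures supported in $[-R,R]$, so that $V_R\downarrow V$ as $R\to\infty$. Fix a large $R$. On these measures, $D$ is concave and weakly continuous. The restricted problem is therefore convex and has a minimizer $\mu$. The uniform measure on $\{0,4\}$ is strictly feasible. The Lagrange multiplier theorem for convex programs \cite[Section~8.3]{Luenberger} gives $\alpha,\beta\ge0$, satisfying complementary slackness, such that
\begin{equation}
\int|x|^p\df\nu-\alpha\left(\int x\df\nu-1\right)-\beta\,(D(\nu)-1)\ge V_R>1
\label{eq:lagrange}
\end{equation}
for all probability measures $\nu$ on $[-R,R]$. The left side equals $V_R$ at $\nu=\mu$.

The point mass at $1$ gives $\beta>0$, and the uniform measure on $\{-1,1\}$ gives $\alpha>0$. Both constraints are therefore active at $\mu$.

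For a third test, take a variable with values $2$ and $-1$ whose probabilities are in the ratio $1:2^{p-1}$. Its best constant approximation in $L_p$ is zero, and its mean is nonzero because $p\ne2$. Divide it by its mean. The resulting law $\nu$ is supported in $[-R,R]$ for large $R$, has mean one, and satisfies $D(\nu)=\int|x|^p\df\nu=:b\ge1$. Now \eqref{eq:lagrange} gives $(1-\beta)(b-1)>0$, so $\beta<1$.

\medskip\noindent\emph{The support of $\mu$.}
Let $c$ be the unique minimizer in the definition of $D(\mu)$, and put
\[
\phi(x)=|x|^p-\alpha x-\beta|x-c|^p.
\]
For $x\in[-R,R]$, let $\nu_\tau$ be the mixture of $\mu$ and the point mass at $x$ with weights $1-\tau$ and $\tau$. By Danskin's formula for the derivative of a minimum, $D(\nu_\tau)$ has right derivative $|x-c|^p-D(\mu)$ at $\tau=0$. Differentiating \eqref{eq:lagrange} gives $\phi(x)\ge\int\phi\df\mu$. Hence $\mu$ is supported on the minimizers of $\phi$ in $[-R,R]$.

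The function $\phi$ is continuously differentiable. Away from $0$ and $c$, its second derivative has the sign of $|x|^{p-2}-\beta|x-c|^{p-2}$. Put $\gamma=\beta^{1/|p-2|}<1$. This sign is negative where $|x|<\gamma|x-c|$ if $p>2$, and where $|x-c|<\gamma|x|$ if $p<2$. Each condition defines an interval, possibly empty. Thus $\phi'$ decreases strictly on at most one interval and increases strictly on either side of it.

Three minimizers of $\phi$ would force $\phi'$ to take the signs $+,-,+,-$ in this order, which is impossible. So $\mu$ has at most two atoms, and it has exactly two because $D(\mu)=1$. Letting $R\to\infty$ completes the proof.
\end{proof}

\section{Norms with intermediate complexity}
\label{app:intermediate}

For $1\le k<d$, let $X_{k,d}$ be $\RR^k\times\RR^{d-k}$ with the norm $\norm{(\by,\bz)}=(\norm{\by}_\infty^2+\norm{\bz}_2^2)^{1/2}$.

\begin{proposition}[Complexity governed by a subspace]
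We have $\vartheta_{k+1}(X_{k,d})\le1/\sqrt2$. For each fixed $L/\sqrt2<\epsilon<L$, there are $c,C,k_0>0$ such that
\[
e^{ck}\le\cT(X_{k,d},\epsilon)\le e^{Ck}\qquad(k_0\le k<d).
\]
\end{proposition}

\begin{proof}
Given $\bg=(\bg_1,\bg_2)\in\BB_*$, take $E=\RR^k\times\RR\bg_2$. Write $\bu\in\BB$ as $\bu'+\bu''$, with $\bu'\in E$ and $\bu''$ orthogonal to $E$. Then
\[
\norm{\bu'}^2+\norm{\bu''}^2\le1,\qquad\ip{\bg}{\bu}=\ip{\bg}{\bu'}\le\norm{\bu'},\qquad\dist(\bu,E)\le\norm{\bu''}.
\]
This proves the first claim. The upper bound follows from Lemma~\ref{lem:width}(ii) and Proposition~\ref{prop:upper}, with fixed $1/\sqrt2<r<s<\epsilon/L$. For the lower bound, apply \eqref{eq:quotient} to the projection onto $\ell_\infty^k$, and use Propositions~\ref{prop:cover-lp} and~\ref{prop:lower} with $\theta_\infty=1$.
\end{proof}

For fixed $k\ge2$, these spaces form a non-Euclidean family with threshold $1/\sqrt2$. For $k=\lceil\log d\rceil$, the complexity is $d^{\Theta(1)}$ at every fixed $\epsilon\in(L/\sqrt2,L)$, and exponential in $d$ at every fixed $\epsilon<L/\sqrt2$.

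\end{document}
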